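\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.1cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\tuple}[1]{\langle#1\rangle}
\newcommand{\fALC}{f\!\mathcal{ALC}_\Phi}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\quot}{\mI/_{\sim_\Phi}}
\newcommand{\quotp}{\mI'/_{\sim_\Phi}}
\newcommand{\itSplit}{\mathit{split}}
\newcommand{\itCut}{\mathit{cut}}
\SetKwInput{Input}{Input}
\SetKwInput{Output}{Output}

\begin{document}
\sloppy

\title{Short Proofs for Minimizing Finite Fuzzy Interpretations\\ in Description Logics with the Baaz Projection}
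\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a fuzzy description logic with truth constants and the Baaz projection, without number restrictions or local reflexivity, over a linear and complete algebra of truth values. Nguyen showed that the quotient of a finite fuzzy interpretation by its largest crisp auto-bisimulation is minimal under certain conditions and can be computed in time $O((m\log l+n)\log n)$. Here $n$, $m$ and $l$ count the individuals, the nonzero role instances and their distinct degrees. We give short, self-contained proofs of both theorems, based on one lemma about stable partitions whose blocks are defined by concepts. The quotient is a smallest interpretation validating the same TBox axioms, and the two extra algebraic assumptions of the original statement are not needed. It is also smallest w.r.t.\ concept assertions and bisimilarity, provided there are individual names and either the universal role is available or the interpretation is connected. The algorithm needs only a queue and linked lists. An optional change lowers its running time to $O((m+n)\log n)$. Both bounds assume a fixed signature, a sparse input and constant-time comparison of truth values.

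\medskip
\noindent{\em Keywords:} fuzzy description logic, bisimulation, minimization, partition refinement.
\end{abstract}

%===============================================================================

\section{Introduction}

Two states of a transition system are bisimilar when they carry the same labels and each move from either one can be answered from the other so that the states reached are again bisimilar. Modal formulas cannot tell such states apart, and on finite systems they tell all other states apart. The second fact is the Hennessy--Milner property~\cite{HM85}. Together, the two facts suggest that collapsing the bisimilarity classes of a model shrinks it as far as the logic allows.

Description logics speak of individuals, concepts and roles where modal logics speak of states, formulas and transitions. In fuzzy description logics (FDLs), concepts and roles hold to a degree. If the language has truth constants and the Baaz projection, it can test whether a degree equals a given value. The matching notion of bisimulation is then a crisp relation.

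Nguyen~\cite{N23} proved two main theorems about the quotient of a finite fuzzy interpretation by its largest crisp auto-bisimulation in such logics. The first~\cite[Theorem~3.6]{N23} gives conditions under which the quotient is minimal. The second~\cite[Theorem~4.4]{N23} shows how to compute it efficiently. In this work we derive both directly from the definitions.

\subsection{Related Work}

The minimality theorem generalizes a result of Nguyen et al.~\cite{FSS20} for the G\"odel semantics. It depends on the logical characterization of crisp bisimulations by Nguyen and Nguyen~\cite{NN23}. The later papers~\cite{N25,N26} treat logics without the Baaz projection, for which fuzzy bisimulations are the appropriate tool.

The algorithm of~\cite{N23} calls a procedure of Nguyen and Tran~\cite{NT20} for fuzzy graphs. That procedure adapts the method of Paige and Tarjan~\cite{PT87}, which builds on Hopcroft's rule of processing the smaller half~\cite{H71}. Generic algorithms for weighted systems also apply. The one of Wi{\ss}mann et al.~\cite{WDMS21} uses search trees, at the price of a second logarithmic factor, when weights are combined by a non-cancellative operation such as the maximum. The one of Jacobs and Wi{\ss}mann~\cite{JW23} has light data structures, but its bound contains the maximal out-degree as a factor.

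We borrow several ideas. Scanning only the smaller part of a divided block while refining w.r.t.\ both parts comes from~\cite{H71,PT87}, and its form for maxima of degrees comes from~\cite{NT20}. Fernandez~\cite{F90} drives refinement by a record of past divisions, and older splitters are processed first in, e.g.,~\cite{MG23}. Valmari and Lehtinen~\cite{VL08} use one partition data structure for both states and transitions. That refinement produces formulas describing its blocks is known from Cleaveland~\cite{C90} and from Wi{\ss}mann, Milius and Schr\"oder~\cite{WMS22}.

\subsection{Motivation}

Much of the work behind the two theorems is done outside~\cite{N23}.
\begin{itemize}
\item The proof of minimality imports from~\cite{NN23} the invariance of concepts, the Hennessy--Milner property for pairs of interpretations, and the closure properties of bisimulations. It then gives two different lower bound arguments. The one for TBoxes uses disjunctions of characteristic concepts and needs extra assumptions on the truth values. The other composes bisimulations.
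\item The proof for the algorithm imports both correctness and running time from~\cite{NT20}. Correctness is obtained there by characterizing bisimilarity as a coarsest stable refinement. The implementation maintains an additional partition for every role, lists of its compound and simple blocks, an ordered map of degrees for each bundle of edges, and further maps for splitting blocks.
\end{itemize}
Of the tools just listed, we keep only the invariance of concepts, and we prove it.

\subsection{Our Contributions}

Let $\mI$ be a finite fuzzy interpretation for any of the logics $\fALC$ of~\cite{N23}, which are recalled in Section~\ref{sec:prel}. Let $\quot$ be its quotient by the largest crisp $\Phi$-auto-bisimulation. We prove the following.
\begin{enumerate}
\item The quotient is minimal among the interpretations that validate the same TBox axioms as~$\mI$. In~\cite{N23} this is shown assuming that $(1\Rightarrow p)=p$ and that $p\oplus q=0$ iff $p=q=0$. We need neither assumption.
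\item Suppose there are individual names, and either the universal role is available or $\mI$ is connected. Then the quotient is minimal among the interpretations bisimilar to~$\mI$, and among those that validate the same concept assertions as~$\mI$.
\item For a fixed signature, a sparse input and constant-time comparison of truth values, the quotient is computable in time $O((m\log l+n)\log n)$. Here $\mI$ has $n$ individuals and $m$ nonzero instances of role names, with $l$ distinct degrees.
\end{enumerate}

Three observations shorten the proofs. First, a stable partition with definable blocks must be the bisimilarity partition. This single lemma serves for both minimality and correctness of the algorithm. Second, a lower bound needs no bisimulation with the competing interpretation. It is enough that every concept that is nonzero somewhere in $\mI$ is nonzero somewhere in the competitor. Third, when divisions of blocks are processed in the order in which they occurred, no additional partition of the individuals has to be stored or searched, and sorted lists supply all the maxima.

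One further paragraph removes the factor $\log l$ under the same assumptions. We are not aware of an earlier $O((m+n)\log n)$ bound for this problem.

\subsection{The Structure of This Work}

Section~\ref{sec:prel} fixes the definitions and proves invariance. Section~\ref{sec:logic} proves minimality, and Section~\ref{sec:alg} treats the algorithm. Section~\ref{sec:conc} concludes.

%===============================================================================

\section{Preliminaries}\label{sec:prel}

The setting is that of~\cite{N23,NN23}.

\subsection{Algebras of Fuzzy Truth Values}

Truth values form a complete linear order $\tuple{L,\le}$ with bottom $0$ and top $1\ne0$. It carries the following operations.
\begin{itemize}
\item $\otimes$ is commutative, associative and monotone, with unit $1$.
\item $\Rightarrow$ is antitone in its first argument and monotone in its second, and $(p\Rightarrow q)=1$ iff $p\le q$.
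\item The Baaz projection $\triangle$ sends $1$ to $1$ and every other value to $0$.
\item A binary operation $\oplus$ and a unary operation $\ominus$ are arbitrary.
\end{itemize}
It follows that $p\otimes q\le p$, $0\otimes q=0$ and $(0\Rightarrow q)=1$.

\subsection{Fuzzy Description Logics}

Fix a finite signature of concept names $A$, role names $r$ and individual names $a$. Fix also a set of features $\Phi$ with $\{\triangle\}\subseteq\Phi\subseteq\{\triangle,\circ,\sqcup_r,*,?,I,U,O\}$. The concepts and roles of $\fALC$ are given by the following grammar, where $p\in L$:
\begin{align*}
C,D &::= p \mid A \mid \{a\} \mid \triangle C \mid \lnot C \mid C\sqcap D \mid C\sqcup D \mid C\to D \mid \exists R.C \mid \forall R.C,\\
R,R' &::= r \mid R\circ R' \mid R\sqcup R' \mid R^* \mid C? \mid R^- \mid U.
\end{align*}
Nominals $\{a\}$ require $O\in\Phi$. The six role constructors require $\circ$, $\sqcup_r$, $*$, $?$, $I$ and $U$, respectively. A {\em basic concept} is a concept name or, if $O\in\Phi$, a nominal. A {\em basic role} is a role name or, if $I\in\Phi$, the inverse of one.

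A ({\em fuzzy}) {\em interpretation} $\mI$ consists of a non-empty domain $\Delta^\mI$, elements $a^\mI\in\Delta^\mI$, and functions $A^\mI:\Delta^\mI\to L$ and $r^\mI:\Delta^\mI\times\Delta^\mI\to L$. It is {\em finite} if its domain is. The concept $p$ has the constant value~$p$. The concept $\{a\}$ has value $1$ at $a^\mI$ and $0$ elsewhere. The connectives $\triangle,\lnot,\sqcap,\sqcup,\to$ are evaluated pointwise by $\triangle,\ominus,\otimes,\oplus,\Rightarrow$. The remaining clauses are:
\begin{align*}
(\exists R.C)^\mI(x) &= \textstyle\sup_y\,(R^\mI(x,y)\otimes C^\mI(y)),\\
(\forall R.C)^\mI(x) &= \textstyle\inf_y\,(R^\mI(x,y)\Rightarrow C^\mI(y)),\\
(R\circ R')^\mI(x,y) &= \textstyle\sup_z\,(R^\mI(x,z)\otimes {R'}^\mI(z,y)),\\
(R\sqcup R')^\mI(x,y) &= \max\{R^\mI(x,y),{R'}^\mI(x,y)\},\\
(R^*)^\mI(x,y) &= \textstyle\sup\{\bigotimes_{i=1}^{k}R^\mI(x_{i-1},x_i) \mid k\ge0,\ x_0=x,\ x_k=y\},\\
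(C?)^\mI(x,y) &= C^\mI(x)\text{ if $x=y$, and $0$ otherwise},\\
(R^-)^\mI(x,y) &= R^\mI(y,x),\qquad U^\mI(x,y)=1.
\end{align*}
An empty product is $1$.

We say that $\mI$ {\em validates} a {\em TBox axiom} $(C\sqsubseteq D)\rhd p$, with ${\rhd}\in\{\ge,>\}$, if $(C\to D)^\mI(x)\rhd p$ for all~$x$. It validates a {\em concept assertion} $C(a)\bowtie p$, with ${\bowtie}\in\{\ge,>,\le,<\}$, if $C^\mI(a^\mI)\bowtie p$.

For a basic role $R$, an {\em $R$-edge} from $x$ to $y$ is a triple $\tuple{x,R,y}$ whose {\em degree} $R^\mI(x,y)$ is positive. An individual is {\em reachable} if some path of edges, possibly empty, leads to it from an element $a^\mI$. The interpretation is {\em connected} (w.r.t.~$\Phi$) if all its individuals are reachable.

\subsection{Crisp Bisimulations for Fuzzy Description Logics}

A relation $Z\subseteq\Delta^\mI\times\Delta^\mJ$ is a {\em $\Phi$-bisimulation} between $\mI$ and $\mJ$ if, whenever $Z(x,x')$ holds,
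\begin{align}
&C^\mI(x)=C^\mJ(x'),\label{eq:atom}\\
&\text{if $R^\mI(x,y)>0$, then $R^\mI(x,y)\le R^\mJ(x',y')$ for some $y'$ with $Z(y,y')$,}\label{eq:forth}\\
&\text{if $R^\mJ(x',y')>0$, then $R^\mJ(x',y')\le R^\mI(x,y)$ for some $y$ with $Z(y,y')$.}\label{eq:back}
\end{align}
Here $C$ ranges over the basic concepts, and $R$ ranges over the basic roles and, if $U\in\Phi$, the role~$U$. This is the definition of~\cite{N23}, with the clauses for nominals and $U$ absorbed as in~\cite{N26}. If $\mJ=\mI$, we call $Z$ a {\em $\Phi$-auto-bisimulation}. When there are individual names, $\mI$ and $\mJ$ are {\em $\Phi$-bisimilar} if some $\Phi$-bisimulation contains all the pairs $\tuple{a^\mI,a^\mJ}$.

The next lemma is known~\cite{NN23}, and its proof is the usual induction.

\begin{lemma}\label{lem:inv}
If $Z$ is a $\Phi$-bisimulation between finite interpretations $\mI$ and $\mJ$ and $Z(x,x')$ holds, then $C^\mI(x)=C^\mJ(x')$ for every concept $C$.
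\end{lemma}

\begin{proof}
Inversion is an involution that fixes tests and $U$, commutes with $\sqcup$ and $*$, and reverses compositions. So we may assume that it is applied only to role names. We prove \eqref{eq:atom}--\eqref{eq:back} for all concepts and roles by simultaneous induction. Condition~\eqref{eq:back} is symmetric to~\eqref{eq:forth}.

For \eqref{eq:forth} and a test, take $y'=x'$. For a union, use the component that attains the maximum. For a composition or a star, the value at $\tuple{x,y}$ is the product along some path. Indeed, the domain is finite, and in the case of a star, removing a cycle does not lower the product. If the value is positive, so is every factor. The induction hypothesis then matches the path step by step from $x'$, with factors at least as large. Its endpoint is the required $y'$.

For \eqref{eq:atom}, only $\exists R.C$ and $\forall R.C$ need an argument. An element $y$ with $R^\mI(x,y)=0$ affects neither the supremum nor the infimum. For any other $y$ there is $y'$ with $R^\mI(x,y)\le R^\mJ(x',y')$ and $C^\mI(y)=C^\mJ(y')$. Hence $(\exists R.C)^\mI(x)\le(\exists R.C)^\mJ(x')$ and $(\forall R.C)^\mI(x)\ge(\forall R.C)^\mJ(x')$. Condition~\eqref{eq:back} gives the opposite inequalities.
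\end{proof}

%===============================================================================

\section{Minimizing Finite Fuzzy Interpretations: Logical Properties}\label{sec:logic}

From now on, $\mI$ is a finite interpretation with domain $V$. For $x\in V$ and $Y\subseteq V$, put
\[ R(x,Y)=\max\{R^\mI(x,y)\mid y\in Y\},\qquad\text{with } R(x,\emptyset)=0. \]
Combining the two comparisons used in the proof of~\cite[Theorem~3.6]{N23}, we write $[C=p]$ for the concept $\triangle(C\to p)\sqcap\triangle(p\to C)$. In every interpretation, it has value $1$ where $C$ has value $p$, and $0$ elsewhere.

A set $X\subseteq V$ is {\em definable} if some concept $D_X$ has, in $\mI$, value $1$ on $X$ and $0$ outside~$X$. The sets $V$ and $\emptyset$ are definable, and so is every {\em level set} $\{x\mid C^\mI(x)=p\}$ of a concept. If $X$ and $Y$ are definable, then $D_X\sqcap D_Y$ defines $X\cap Y$ and $D_X\sqcap[D_Y=0]$ defines $X\setminus Y$. Moreover,
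\begin{equation}\label{eq:key}
R(x,Y)=(\exists R.D_Y)^\mI(x)\qquad\text{for every definable set $Y$.}
\end{equation}

\begin{definition}
A partition $\bbP$ of $V$ is {\em stable} if all basic concepts and all functions $R(\cdot,Y)$, for basic roles $R$ and $Y\in\bbP$, are constant on each block. Let $[x]$ denote the block of $x$. For a stable $\bbP$, the {\em quotient} $\mI/\bbP$ has domain $\bbP$ and
\[ a^{\mI/\bbP}=[a^\mI],\qquad A^{\mI/\bbP}([x])=A^\mI(x),\qquad r^{\mI/\bbP}(X,Y)=\max\{r^\mI(x,y)\mid x\in X,\ y\in Y\}. \]
\end{definition}

The last formula remains true with $r^-$ in place of $r$. By stability, therefore,
\begin{equation}\label{eq:quot}
R^{\mI/\bbP}([x],Y)=R(x,Y)\qquad\text{for every basic role $R$ and every $Y\in\bbP$.}
\end{equation}

\begin{lemma}\label{lem:main}
There is a stable partition of $V$ with definable blocks. For any such partition $\bbP$, the relation $\{\tuple{x,x'}\mid[x]=[x']\}$ is the largest $\Phi$-auto-bisimulation of $\mI$, and $\{\tuple{x,[x]}\mid x\in V\}$ is a $\Phi$-bisimulation between $\mI$ and $\mI/\bbP$.
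\end{lemma}

\begin{proof}
Among the partitions of $V$ into definable sets, take one with the most blocks. Every concept is constant on each block, since otherwise a level set would divide that block. By~\eqref{eq:key}, the partition is stable.

Now let $\bbP$ be any stable partition with definable blocks. Both relations satisfy~\eqref{eq:atom}; for nominals, note that stability makes $[a^\mI]$ a singleton when $O\in\Phi$. Both are total and onto, which settles the role~$U$. Let $R$ be basic. If $[x]=[x']$, then $R^\mI(x,y)\le R(x,[y])=R(x',[y])$, and the last maximum is attained in $[y]$. So the first relation satisfies~\eqref{eq:forth} and, being symmetric,~\eqref{eq:back}. The second satisfies both conditions by~\eqref{eq:quot}.

Finally, if some $\Phi$-auto-bisimulation relates $x$ to $x'$, then $D_{[x]}^\mI(x')=D_{[x]}^\mI(x)=1$ by Lemma~\ref{lem:inv}. Thus $[x]=[x']$.
\end{proof}

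In particular, this partition $\bbP$ is unique. By~\eqref{eq:quot}, $\mI/\bbP$ is the interpretation $\quot$ of~\cite[Definition~3.1]{N23}. Below, an interpretation is {\em minimal} with a property if it has the property and no interpretation with a smaller domain does.

\begin{theorem}\label{thm:min}
Let $\mI$ be a finite fuzzy interpretation.
\begin{enumerate}
\item $\quot$ is minimal among the interpretations validating the same TBox axioms of $\fALC$ as $\mI$.
\item Suppose there is an individual name, and either $U\in\Phi$ or $\mI$ is connected. Then $\quot$ is minimal
\begin{enumerate}
\item among the interpretations $\Phi$-bisimilar to $\mI$;
\item among the interpretations validating the same concept assertions of $\fALC$ as $\mI$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\bbP$ be as in Lemma~\ref{lem:main}. The map $x\mapsto[x]$ is onto, respects individual names and is a $\Phi$-bisimulation. By Lemma~\ref{lem:inv} it preserves the values of all concepts. So $\quot$ has all three properties.

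Let $\mJ$ be a finite interpretation with one of the properties. We must show that $|\Delta^\mJ|\ge|\bbP|$. By Lemma~\ref{lem:inv}, the property in 2(a) implies the one in 2(b), so only cases 1 and 2(b) remain. Call $x\in V$ {\em covered} if every concept that is positive at $x$ in $\mI$ is positive somewhere in $\mJ$. We claim that every $x$ is covered.
\begin{itemize}
\item Case 1. A concept $C$ is positive somewhere in an interpretation exactly when the axiom $(C\sqsubseteq0)\ge1$ fails there. Since $\mI$ and $\mJ$ agree on this axiom, the claim follows.
\item Case 2(b). Each $a^\mI$ is covered, because $\mI$ and $\mJ$ agree on the assertions $C(a)>0$. Suppose $x$ is covered and $R^\mI(x,y)>0$ for some role $R$. If $C^\mI(y)=p>0$, then $\exists R.[C=p]$ has value at least $R^\mI(x,y)$ at $x$, so it is positive somewhere in $\mJ$. Hence $C$ takes the value $p$ in $\mJ$. Thus $y$ is covered. The claim follows by taking $R=U$, or by induction along paths.
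\end{itemize}

For $X\in\bbP$, the concept
\[ [D_X=1]\ \sqcap\bigsqcap_{Y\in\bbP\setminus\{X\}}[D_Y=0] \]
has value $1$ on $X$, so it is positive at some $u_X\in\Delta^\mJ$. Then $X$ is the only block $Y$ with $D_Y^\mJ(u_X)=1$. The elements $u_X$ are therefore pairwise distinct.
\end{proof}

The ABoxes of~\cite{N23} may also compare $R^\mI(a^\mI,b^\mI)$ with a truth value, or state that $a^\mI$ and $b^\mI$ are equal or distinct. If $O\in\Phi$, such statements are concept assertions about $a$, with the concepts $\exists R.\{b\}$ and $\{b\}$. So the quotient then preserves them as well. We also recover~\cite[Corollary~3.7]{N23}.

\begin{corollary}
Suppose there is an individual name and $U\notin\Phi$. Let $\mI'$ be the restriction of $\mI$ to its reachable individuals. Then $\quotp$ is minimal in both of the classes described for $\mI$ in Theorem~\ref{thm:min}(2).
\end{corollary}

\begin{proof}
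No edge leaves $\Delta^{\mI'}$. So the $\Phi$-bisimulation $x\mapsto[x]$ between $\mI'$ and $\quotp$ is also one between $\mI$ and $\quotp$. By Lemma~\ref{lem:inv}, these three interpretations validate the same concept assertions, as does every finite interpretation $\Phi$-bisimilar to $\mI$. Apply assertion 2(b) to the connected interpretation~$\mI'$.
\end{proof}

%===============================================================================

\section{An Efficient Algorithm for Computing the Quotient}\label{sec:alg}

By Lemma~\ref{lem:main}, it suffices to divide $V$ by definable sets until the partition is stable. Algorithm~\ref{alg} keeps a partition $\bbP$ and a queue $Q$ of pairs of sets. The call $\itSplit(S)$ treats, one at a time, the blocks $X$ that meet both $S$ and $V\setminus S$. It {\em divides} $X$ into $X\cap S$ and $X\setminus S$, and appends this pair to $Q$ with the smaller set first. Ties are broken arbitrarily.

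\begin{algorithm}[ht]
\caption{$\mathsf{Quotient}$\label{alg}}
\Input{a finite fuzzy interpretation $\mI$ with domain $V$, and the set $\Phi$.}
\Output{$\quot$.}
$\bbP:=\{V\}$, and let $Q$ contain only $\tuple{V,\emptyset}$\;
\ForEach{basic concept $C$ and non-empty level set $S$ of $C$\label{ln:init}}{$\itSplit(S)$\;}
\While{$Q$ is not empty}{
  remove the oldest pair $\tuple{B,B'}$ from $Q$\;
  \ForEach{basic role $R$}{
    group the individuals $x$ with $R(x,B)>0$ by the value of $\tuple{R(x,B),R(x,B')}$\label{ln:group}\;
    call $\itSplit(S)$ for each group $S$\;
  }
}
\KwRet{$\mI/\bbP$}\;
\end{algorithm}

\begin{example}
Let $L=[0,1]$, $\Phi=\{\triangle\}$ and $V=\{u,u',v,w,w'\}$. Let the only nonzero values be $A^\mI(v)=1$, $r^\mI(u,v)=r^\mI(u',v)=0.9$, $r^\mI(u,w)=0.4$ and $r^\mI(u',w')=0.7$. The concept $A$ separates $v$ from the rest. The pair $\tuple{V,\emptyset}$ then separates $\{u,u'\}$ from $\{w,w'\}$. The next pair is $\tuple{\{v\},V\setminus\{v\}}$. It gives $u$ and $u'$ the values $\tuple{0.9,0.4}$ and $\tuple{0.9,0.7}$, which separates them. Nothing changes afterwards, so only $w$ and $w'$ are merged.
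\end{example}

Put $\tuple{B_0,B'_0}=\tuple{V,\emptyset}$ and $\bbP_0=\{V\}$. For $i\ge1$, let $\tuple{B_i,B'_i}$ be the pair produced by the $i$-th division, and $\bbP_i$ the partition just after that division. Thus $B_i\cup B'_i\in\bbP_{i-1}$, and the pairs are processed in the order of their indices.

\begin{lemma}\label{lem:correct}
Algorithm~\ref{alg} terminates and returns $\quot$.
\end{lemma}

\begin{proof}
There are fewer than $|V|$ divisions, so the algorithm terminates. Every set that is ever a block is definable, by induction on the calls of $\itSplit$. Indeed, by~\eqref{eq:key}, each group is the intersection of a level set of $\exists R.D_B$ and a level set of $\exists R.D_{B'}$.

By Lemma~\ref{lem:main}, it remains to check stability. The loop in line~\ref{ln:init} deals with basic concepts. Every final block occurs in some pair. So it suffices to show, by induction on $i$, that $R(\cdot,B_i)$ and $R(\cdot,B'_i)$ are constant on each block $X$ once pair $i$ has been processed.

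This is clear if $X$ lies inside a group formed for $R$. Otherwise $X$ meets no such group, so $R(\cdot,B_i)=0$ on $X$. Hence $R(\cdot,B'_i)=R(\cdot,B_i\cup B'_i)$ on $X$. For $i=0$ this function is zero. For $i>0$ it is constant on $X$, because $B_i\cup B'_i$ occurs in an earlier pair.
\end{proof}

Let $n=|V|$, let $m$ be the number of nonzero instances of role names, and let $l$ be the number of their distinct degrees. As in~\cite{N23}, the signature has constant size and only nonzero role instances are stored. We use a random access machine that copies and compares truth values in constant time. Inside $O(\cdot)$, $\log t$ is read as $1$ for $t<2$.

\begin{theorem}\label{thm:alg}
Under these conventions, Algorithm~\ref{alg} can be implemented so that it computes $\quot$ in time $O((m\log l+n)\log n)$.
\end{theorem}

\begin{proof}
There are at most $2m=O(n^2)$ edges. In time $O((m+n)\log n)$, list the edges entering each individual, sort the degrees, and replace them by their ranks $1,\dots,l$. The value $0$ gets rank $0$. Afterwards, binary radix sort orders any $k$ items by a rank, or by a pair of ranks, in time $O(k\log l)$.

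We use one data structure: a family of disjoint doubly linked lists, where each list knows its length and each item knows its list. For a sequence $S$ of distinct items, $\itCut(S)$ moves each item in turn from its list $K$ to the end of a new list $K_S$. The list $K_S$ is created, and temporarily linked from $K$, when it is first needed. This takes time $O(|S|)$. Emptied lists are discarded.

{\em Blocks.} Store $\bbP$ as such a family. To perform $\itSplit(S)$, call $\itCut(S)$ and, for each divided block $X$, copy the smaller part into $Q$. The larger part is not stored in $Q$. The copy has at most $|X\cap S|$ elements, so $\itSplit(S)$ takes time $O(|S|)$. With sorting to find the level sets, the loop in line~\ref{ln:init} takes time $O(n\log n)$.

{\em Edges.} Store the edges as a second family, whose lists we call {\em bundles}. Initially, the edges with the same source and role form a bundle. We maintain the following invariant:
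\begin{quote}
after pair $i$ is processed, each bundle consists of the $R$-edges from $x$ into $Y$, for some $x$, $R$ and $Y\in\bbP_i$, in non-increasing order of rank.
\end{quote}
To process pair $i$ for $R$, collect the $k$ $R$-edges entering $B_i$, sort them in this order, and apply $\itCut$. For each $x$ with $R(x,B_i)>0$, exactly one bundle is affected, namely that of its $R$-edges into $B_i\cup B'_i$. The edges into $B_i$ form a new sorted list. The edges into $B'_i$ stay behind and are still sorted; for $i=0$ there are none. This maintains the invariant. The heads of the two lists give $R(x,B_i)$ and $R(x,B'_i)$, where an empty list gives $0$. Sorting these at most $k$ individuals by the two ranks yields the groups of line~\ref{ln:group}. Including the calls of $\itSplit$, the cost is $O(|B_i|+k\log l)$.

{\em Total.} If $y\in B_i$ and $i\ge1$, then the $i$-th division at least halves the block of $y$. So $y$ belongs to at most $1+\log_2n$ of the sets $B_i$. Summing over the individuals and their incoming edges bounds the main loop by $O((m\log l+n)\log n)$.

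At the end, the bundles refer to the final partition. Pick one $x$ from each block. By~\eqref{eq:quot}, the heads of the bundles with source $x$ give the edges of the quotient that leave $[x]$. The output is thus built in time $O(m+n)$, and it is correct by Lemma~\ref{lem:correct}.
\end{proof}

This completes the proofs of the two theorems of~\cite{N23}. The following improvement uses tournament trees~\cite[Section~5.2.3]{K98} and a standard count of the ancestors of a set of leaves (cf.~\cite{BT79}).

\begin{proposition}
Under the same conventions, Algorithm~\ref{alg} can be implemented to run in time $O((m+n)\log n)$.
\end{proposition}

\begin{proof}
The factor $\log l$ comes from the two sorts in the main loop. The second serves only to form groups. Instead, distribute the individuals into buckets by the first rank, and then each resulting class by the second. This takes linear time if we reuse one array of $l+1$ buckets and visit only the buckets in use.

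The first sort serves only to find maxima. Omit it, and give every bundle created with $k$ edges a complete binary tree of height $\lceil\log_2k\rceil$, built in time $O(k)$. Each edge points to its own leaf, which holds its rank. Spare leaves hold $0$, and each inner node holds the maximum of its children. The root now plays the part of the head. A tree never changes shape.

Suppose $k$ edges move from a bundle whose tree has height $h$ to a new bundle, whose tree has height $h'=\lceil\log_2k\rceil\le h$. Set their old leaves to $0$ and recompute the ancestors level by level, each once. Fewer than $2^{h'}<2k$ nodes have depth below $h'$, and at most $k$ nodes are touched at each of the depths $h',\dots,h$. So the cost is $O(1+h-h')$ per moved edge. An edge moves at most $1+\log_2n$ times, and over its moves the differences $h-h'$ telescope to at most $\lceil\log_2n\rceil$. The trees therefore cost $O(m\log n)$ in total.
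\end{proof}

%===============================================================================

\section{Conclusions}\label{sec:conc}

We have reproved the minimality theorem and the complexity theorem of~\cite{N23} for finite interpretations in the logics $\fALC$. Both rest on identity~\eqref{eq:key}: the quantity by which partition refinement separates individuals is the value of a concept. The resulting definitions of blocks show that the algorithm never separates too much. Under the hypotheses of Theorem~\ref{thm:min}, they also force every competing interpretation to contain one individual per block. Along the way, the extra algebraic assumptions for TBoxes and the factor $\log l$ proved unnecessary.

As in~\cite{N23}, number restrictions and local reflexivity are not treated. The argument needs truth constants and the Baaz projection to express $[C=p]$, so it does not cover the logics of~\cite{N25,N26}.

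%===============================================================================

\end{document}
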